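\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Bper}{\mathcal{B}_{\rm per}}
\newcommand{\eps}{\varepsilon}

\title{The Dispersion of Random Points on the Torus\\ and the Sharpness of Delta Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ independent uniformly distributed points on the $d$-dimensional torus we study the largest volume of a periodic axis-parallel box which misses all of them. The known upper estimates come from a union bound over finitely many boxes, and we ask how much this argument loses. For all $d\geq2$ and all volumes $\eps$ bounded away from one, we determine the number of points at which empty boxes of volume $\eps$ disappear, up to an additive error $O(d/\eps)$. For fixed $\eps$ this number is $(d\log d+2d\log\log d+O(d))/\log\frac1{1-\eps}$. We also show that for $\delta\leq1/4$ the smallest $\delta$-cover of the periodic boxes has $(d/\delta^2)^de^{O(d)}$ elements. For $n$ of order $d\log d$, the union bound over such a cover gives the expected dispersion up to $O(d/n)$.
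\end{abstract}

\section{Introduction and Main Results}

Let $\T=\mathbb{R}/\mathbb{Z}$. An \emph{arc} is a connected, possibly empty, subset of $\T$, and $\Bper$ is the set of \emph{periodic boxes}, that is, of products of $d$ arcs. We call these arcs the \emph{sides} of the box and their complements its \emph{gaps}. For independent uniformly distributed points $X_1,\dots,X_n$ in $\T^d$ we study the \emph{dispersion}
\[
 D_n:=\sup\big\{\lambda_d(B)\mid B\in\Bper,\ B\cap\{X_1,\dots,X_n\}=\emptyset\big\},
\]
where $\lambda_d$ is the Lebesgue measure. A box containing none of the points is called \emph{empty}. Conventions about the endpoints of the sides do not affect $D_n$. Throughout, $d\geq2$ and $\log$ is the natural logarithm.

The dispersion for general test sets goes back to Rote and Tichy \cite{RT}. Rudolf \cite{Ru} estimated it by means of a \emph{$\delta$-cover}. This is a finite family $\Gamma_\delta\subseteq\Bper$ such that every $B\in\Bper$ satisfies $L\subseteq B\subseteq U$ for some $L,U\in\Gamma_\delta$ with $\lambda_d(U\setminus L)\leq\delta$. His union bound shows that, with positive probability,
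\begin{equation}\label{eq:rudolf}
 D_n\leq\delta+1-|\Gamma_\delta|^{-1/n}\leq\delta+\frac{\log|\Gamma_\delta|}{n}.
\end{equation}
Our question is whether this argument, applied to the best possible family of boxes, finds the true value of $D_n$. This is not clear in advance, since a union bound ignores the strong dependence between overlapping boxes.

So far even the order of $D_n$ has been open. Hinrichs, Krieg, Kunsch and Rudolf \cite[Section~3]{HKKR} obtained, for $n>d$,
\[
 \max\Big\{\frac{\log n}{9n},\frac{d}{2en}\Big\}\leq\E D_n\leq\frac{5d}{n}\log(2n).
\]
They left open where between $d$ and $d\log d$ the growth of
\[
 N^{\rm ran}(\eps,d):=\min\{n\in\mathbb{N}\mid\E D_n\leq\eps\}
\]
lies. Improving on \cite{Li}, Litvak and Livshyts \cite{LL} showed that $C\eps^{-1}(d\log(2d)+\log(e/\eps))$ random points have dispersion at most $\eps$ with high probability. For optimally placed points, the lower bound $d/\eps$ is due to Ullrich \cite{Ul} and the upper bound $8ed\eps^{-1}(\log(2d)+\log\log(e/\eps))$ to Arman and Litvak \cite{AL}; for recent progress on the cube see \cite{We}. Gillibert, Lachmann and M\"ullner \cite{GLM} proved that the VC-dimension of $\Bper$ is asymptotic to $d\log_2d$, and hence not linear as conjectured in \cite{Ru}. Their lower bound uses specially constructed point sets and gives no lower bound on $D_n$.

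To state the main result, put $\varphi(\eps)=\log\frac1{1-\eps}$, so that a given box of volume $\eps$ is empty with probability $e^{-n\varphi(\eps)}$. Further, let
\[
 w=\log\frac1\eps,\qquad h=w+d\log d,\qquad
 \Lambda=\Lambda(\eps,d)=w+d\log h+(d-1)\log\frac{wh}{d}.
\]
Up to a factor $e^{O(d)}$, the number $e^\Lambda$ counts the boxes in the union bound of Lemma~\ref{lem:inner} below.

\begin{theorem}\label{thm:main}
For every $\kappa\in(0,1)$ there is a constant $C>0$ such that the following holds for all $d\geq2$, $n\geq1$ and $\eps\in(0,1-\kappa]$.
\begin{enumerate}
 \item[(a)] If $n\varphi(\eps)\geq\Lambda(\eps,d)+Cd$, then $\Prob(D_n>\eps)\leq e^{-2d}$.
 \item[(b)] If $n\varphi(\eps)\leq\Lambda(\eps,d)-Cd$, then $\Prob(D_n<\eps)\leq\frac14d^{-1/1000}$.
\end{enumerate}
\end{theorem}

Part (a) is a union bound. The substance is part (b), which says that this bound overcounts by at most a constant factor per coordinate. The relative width of the window between (a) and (b) is $O(1/\log h)$, so it tends to zero if $d\to\infty$, if $\eps\to0$, or both. For fixed $d$ and $\eps\to0$ one has $\Lambda=w+(3d-2)\log w+O(1)$. In that regime, finer results for holes of one fixed shape are due to Janson \cite{Ja}.

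For the expected dispersion the theorem has the following consequences.

\begin{corollary}\label{cor:exp}
\begin{enumerate}
 \item[(a)] There are absolute constants $c,C>0$ such that, for all $n\geq1$ and $d\geq2$,
 \[
  c\min\Big\{1,\frac{d\log d+\log n}{n}\Big\}\leq\E D_n\leq C\min\Big\{1,\frac{d\log d+\log n}{n}\Big\}.
 \]
 \item[(b)] If $d\to\infty$ and $n/(d\log d)$ stays in a compact subset of $(0,\infty)$, then
 \[
  \E D_n=1-(d\log^2d)^{-d/n}+O(d/n).
 \]
 \item[(c)] For fixed $\eps\in(0,1)$ and $d\to\infty$,
 \[
  N^{\rm ran}(\eps,d)=\frac{d\log d+2d\log\log d+O(d)}{\varphi(\eps)}.
 \]
\end{enumerate}
\end{corollary}

This answers the question of \cite{HKKR} and shows that the estimate of \cite{LL} has the right order for random points. By (b), the expected dispersion of $\theta d\log d$ points tends to $1-e^{-1/\theta}$ for every fixed $\theta>0$.

To compare this with \eqref{eq:rudolf} itself we need the smallest cardinality $\mathcal{N}(\delta,d)$ of a $\delta$-cover of $\Bper$. The grid of \cite[Lemma~2]{Ru} gives $(\lceil2d/\delta\rceil+1)^{2d}$ boxes, whereas for non-periodic boxes $(6e/\delta)^{2d}$ suffice by the work of Gnewuch \cite{Gn}. The one-sided approximations of \cite{LL} have the leading factor $d^d$, but they give up a constant fraction of the volume.

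\begin{theorem}\label{thm:cover}
For all $d\geq2$ and $0<\delta\leq1/4$ we have
\[
 \Big(\frac{d}{81\,\delta^2}\Big)^d\leq\mathcal{N}(\delta,d)\leq\Big(\frac{400\,d}{\delta^2}\Big)^d.
\]
\end{theorem}

\begin{corollary}\label{cor:sharp}
If $d\to\infty$ and $n/(d\log d)$ stays in a compact subset of $(0,\infty)$, then
\[
 \E D_n=\inf_{0<\delta\leq1/4}\Big(\delta+1-\mathcal{N}(\delta,d)^{-1/n}\Big)+O(d/n).
\]
\end{corollary}

In this range the first inequality in \eqref{eq:rudolf} therefore captures both the limit of $\E D_n$ and its first correction, which is of order $\log\log d/\log d$.

The next section contains the proofs, and the last one some open questions.

\section{Auxiliary Results, Proofs and Remarks}

We write $|A|$ for the measure of $A\subseteq\T$ and $H=n\varphi(\eps)$. From $\log(h/d)\leq h/(ed)$ and $\Lambda\leq w+3d\log h$ we get
\begin{equation}\label{eq:basic}
 d\log h\leq2h,\qquad\Lambda\leq5h,\qquad\text{and}\qquad d\leq h\leq\Lambda\quad\text{if }w\geq1.
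\end{equation}
The assumption $\eps\leq1-\kappa$ implies $w\geq\kappa$. For $\kappa\leq w\leq\log d$ we have, with a constant depending on $\kappa$,
\begin{equation}\label{eq:asym}
 \Lambda(\eps,d)=d\log(wd\log^2d)+O(d).
\end{equation}

As noted in \cite[Remark~1]{Ru}, approximation from inside is enough for the union bound. The next lemma is a finer version of the approximations in \cite{Li,LL}.

\begin{lemma}\label{lem:inner}
Let $\eps\leq1-\kappa$. There is a family $\Gamma\subseteq\Bper$ of boxes of volume at least $\eps e^{-2d/h}$ such that every periodic box of volume at least $\eps$ contains a member of $\Gamma$, and $\log|\Gamma|\leq\Lambda+C_1d$. The constant $C_1$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $K=\lfloor wh\rfloor+2d$. For all positive integers $k_1,\dots,k_d$ with sum $K$, put into $\Gamma$ every box whose $i$th side, for each $i$, is an open arc of length $e^{-k_i/h}$ starting at a multiple of $1/\lceil he^{k_i/h}\rceil$. These boxes have volume $e^{-K/h}\geq\eps e^{-2d/h}$, and
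\[
 |\Gamma|\leq\binom{K-1}{d-1}(2h)^de^{K/h}\leq\Big(\frac{eK}{d-1}\Big)^{d-1}(2h)^de^{w+2d/h}.
\]
Since $wh\geq\kappa d\log2$, we have $K=O(wh)$, and the bound on $|\Gamma|$ follows.

Let a box have side lengths $e^{-a_i}$ with $\sum_ia_i\leq w$. We can choose integers $k_i\geq ha_i+1$ with sum $K$. Then $e^{-a_i}\geq(1+1/h)e^{-k_i/h}$, so the $i$th side contains one of the arcs above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:inner},
\begin{equation}\label{eq:union}
 \Prob(D_n>\eps)\leq\exp\big(\Lambda+C_1d-n\varphi(\eps e^{-2d/h})\big).
\end{equation}
On $(0,1-\kappa]$ we have $x\varphi'(x)/\varphi(x)\leq1/\kappa$. Hence $\varphi(\eps e^{-2d/h})\geq e^{-2d/(\kappa h)}\varphi(\eps)$. With $\Lambda\leq5h$ and $2d/h\leq3$ this gives
\[
 n\varphi(\eps e^{-2d/h})\geq\Lambda-10d/\kappa+Ce^{-3/\kappa}d,
\]
and the assertion holds for large $C$.
\end{proof}

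For part (b) we use the second moment method, that is, $\Prob(Z>0)\geq(\E Z)^2/\E Z^2$ for $Z\geq0$. Unless $\eps$ is small, our estimates yield only a small probability, which we then raise by concentration. This two-step strategy is due to Frieze \cite{Fr}. We combine it with the observation from \cite{Ul} that on the torus a spare coordinate removes one point without loss of volume.

\begin{lemma}\label{lem:repair}
Let $d=m+r$. Suppose that $n$ independent uniform points in $\T^m$ leave an empty periodic box of volume at least $\eps$ with probability at least $e^{-K}$, and that $r\geq\sqrt{2nK}$. Then, in dimension $d$, we have $\Prob(D_n<\eps)\leq e^{-r^2/(2n)}$.
\end{lemma}

\begin{proof}
Project $X_1,\dots,X_n$ to the first $m$ coordinates. Let $F$ be the least number of projected points in a periodic box of volume at least $\eps$. Moving one point changes $F$ by at most one. By the bounded differences inequality \cite{Mc}, each of the events $F-\E F\geq t$ and $F-\E F\leq-t$ has probability at most $e^{-2t^2/n}$ for $t\geq0$. Thus $\Prob(F=0)\geq e^{-K}$ forces $\E F\leq\sqrt{nK/2}\leq r/2$, and so $\Prob(F>r)\leq e^{-r^2/(2n)}$.

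If $F\leq r$, take a minimizing box and assign a different one of the last $r$ coordinates to each point in it. A side of the form $\T\setminus\{x\}$ in that coordinate excludes the point.
\end{proof}

We treat small volumes first.

\begin{lemma}\label{lem:small}
There is an absolute constant $w_0$ with the following property. Let $w\geq w_0$ and $H\leq\Lambda-10d$. Then an empty periodic box of volume $\eps$ exists with probability at least
\begin{enumerate}
 \item[(i)] $1-\frac14d^{-1/1000}$, if $w\geq\frac1{10}\log d$;
 \item[(ii)] $\exp(-d^{1/5})$, if $w\leq\log d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $w_0$ as large as needed. Then $h\geq w_0$ is large too. Put $\omega=w/d$ and choose $(a_1,\dots,a_d)$ uniformly from
\[
 \{a\in[\omega/2,3\omega/2]^d\mid a_1+\dots+a_d=w\}.
\]
Let $\nu$ be the law of the box whose sides are open arcs of lengths $\ell_i=e^{-a_i}$ in independent uniform positions. This box has volume $\eps$. Let $Z$ be the $\nu$-measure of the set of empty boxes. For independent $B,B'$ with law $\nu$ put $Y=\lambda_d(B\cap B')/\eps$. Then
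\[
 \frac{\E Z^2}{(\E Z)^2}=\E\rho(Y),\qquad\rho(y)=\Big(\frac{1-2\eps+\eps y}{(1-\eps)^2}\Big)^n.
\]
The fraction equals both $\frac1{1-\eps}\big(1-\frac{\eps(1-y)}{1-\eps}\big)$ and $1+\frac{\eps(y-\eps)}{(1-\eps)^2}$. Since $\eps\leq\varphi(\eps)\leq\eps/(1-\eps)$, we obtain for $y\in[0,1]$
\begin{equation}\label{eq:rho}
 \rho(y)\leq e^{Hy}\qquad\text{and}\qquad\rho(y)\leq e^{2H(y-\eps)_+}.
\end{equation}

\emph{Step 1: moments of $Y$.} We claim that
\begin{equation}\label{eq:moment}
 \E Y^p\leq e^{5d-\Lambda}(h/p)^{2d}\qquad\text{for}\quad13h/w\leq p\leq h.
\end{equation}
Fix $B$ and the side lengths $\ell_i'=e^{-a_i'}$ of $B'$. Let $z_i$ be the measure of the intersection of the $i$th sides and $y_i=z_i/\sqrt{\ell_i\ell_i'}$. The $y_i$ are independent and $Y=\prod_iy_i$. The variable $z_i$ equals $\min\{\ell_i,\ell_i'\}$ with probability $|\ell_i-\ell_i'|$. It has density $2$ between $(\ell_i+\ell_i'-1)_+$ and this minimum, and otherwise it equals $(\ell_i+\ell_i'-1)_+\leq\ell_i\ell_i'$. With $x_i=|a_i-a_i'|$, and using $p\geq13$, we find that the conditional expectation of $y_i^p$ is at most
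\[
 e^{-p\omega/2}+\ell_ie^{-px_i/2}\Big(x_ie^{x_i}+\frac2p\Big)\leq e^{-p\omega/2}+\frac{5\ell_i}{p}e^{-px_i/4}.
\]
We have $p\omega/2\geq13h/(2d)\geq\frac52\omega+2\log p$, because $\omega\leq h/d$ and $\log p\leq2h/d$. Therefore
\[
 e^{-p\omega/2}\leq\frac{\ell_i}{p^2\max\{1,\omega\}}.
\]
In particular, the factor with $i=d$ is at most $6\ell_d/p$.

A sum of $d-1$ independent uniform variables on $[-\frac12,\frac12]$ is symmetric and unimodal, so it lies in $[-\frac12,\frac12]$ with probability at least $1/d$. Hence the density of $(a_1',\dots,a_{d-1}')$ is at most $d$ times that of independent uniform variables on $[\omega/2,3\omega/2]$. Under the latter law, each factor with $i<d$ has mean at most $41\ell_i/(\omega p^2)$. Altogether,
\[
 \E Y^p\leq d\,41^d\,\eps\,\omega^{1-d}p^{1-2d}=d\,41^de^{-\Lambda}(h/p)^{2d-1},
\]
which proves \eqref{eq:moment}.

\emph{Step 2: large and intermediate overlaps.} By \eqref{eq:basic}, $\bar H:=\Lambda-10d\geq h/2$. For $y\in[1/4,1]$ we have $\log(1/y)\leq2(1-y)$, so that $\rho(y)\leq e^{\bar Hy}\leq e^{\bar H}y^{h/4}$. By \eqref{eq:moment}, the event $Y\geq1/4$ contributes at most $e^{-5d}16^d\leq e^{-2d}$ to $\E\rho(Y)$.

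Let $s=\min\{w/52,\,3\log h\}$. Markov's inequality and \eqref{eq:moment} with $p=h/(4s)$ give
\[
 \Prob(Y>e^{-s})\leq\exp\big(h/4+5d+2d\log(4s)-\Lambda\big)\leq e^{h/2-\Lambda},
\]
where we used $d\leq2h/\log h$. So the event $e^{-s}<Y<1/4$ contributes at most $e^{h/2-3\Lambda/4}\leq e^{-h/4}$. The two contributions together are at most $1/(8d)$.

\emph{Step 3: small overlaps.} If $s=3\log h$, then $\rho(Y)\leq\exp(5h^{-2})\leq1+1/(8d)$ on the event $Y\leq e^{-s}$. Hence $\E\rho(Y)\leq1+1/(4d)$, and we are done in this case.

Otherwise $s=w/52$ and $w\leq156\log h$. Then $d\log d\geq h/2$, so $d$ is large, $w=O(\log d)$ and $H\leq10d\log d$. Let $J$ be the number of coordinates in which the gaps of $B$ and $B'$ meet. Given the side lengths, this happens independently in each coordinate, with probability at most $3\omega$. If the $i$th gaps are disjoint, then $z_i\leq\ell_i\ell_i'$, and in any case $z_i\leq\ell_i\ell_i'e^{3\omega/2}$. Thus $Y\leq\eps e^{3\omega J/2}$. By $y-\eps\leq y\log(y/\eps)$ and \eqref{eq:rho}, on the event $Y\leq e^{-s}$ we have
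\[
 \rho(Y)\leq e^{\mu J},\qquad\text{where}\quad\mu=3H\omega e^{-s}\leq30we^{-w/52}\log d\leq e^{-w/60}\log d.
\]
Consequently,
\[
 \E\rho(Y)\leq\exp\big(3w(e^\mu-1)\big)+\frac1{8d}.
\]
In case (i) we have $\mu\leq d^{-1/600}\log d$, and the right-hand side is at most $1+\frac14d^{-1/1000}$. In case (ii) we have $\mu\leq\frac1{10}\log d$, and it is at most $\exp(d^{1/5})$.
\end{proof}

For volumes of constant order we count only those empty boxes whose gaps share the points among themselves in the typical way.

\begin{lemma}\label{lem:large}
Let $e^{-w_0}\leq\eps\leq1-\kappa$. There are $C_2,\gamma,d_0>0$, depending only on $\kappa$, such that for $d\geq d_0$ and
\[
 H\leq d\log(d\log^2d)-C_2d
\]
an empty periodic box of volume at least $\eps$ exists with probability at least $\exp(-d^{1-\gamma/2})$.
\end{lemma}

\begin{proof}
The probability is nonincreasing in $n$, so we take the largest $n$ allowed. Then $\frac12d\log d\leq H\leq(1+o(1))d\log d$, and $n$ is of order $d\log d$.

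We will choose small numbers $\beta_0\leq1/2$, $\eta\leq\beta_0$ and $\gamma\leq1/4$ in this order, then $C_2$, and finally $d_0$. The positive constants $c,C$, which may change from line to line, and the constants in $O(\cdot)$ depend on $\kappa$ but not on these choices. Put $\Delta=d^{-1/3}$ and $R=d^{1-3\gamma/4}$. For large $d$ we have $\Delta\leq\eta d^{-\gamma}$, and $R$ exceeds any fixed multiple of $nd^{-\gamma}$.

\emph{Step 1: the boxes.} Let $a=(w-2\Delta)/d$. Fix $Q=\lfloor1/((1+\eta)a)\rfloor\geq cd$ disjoint arcs of length $(1+\eta)a$, called cells. In each coordinate $i$, independently, choose a cell uniformly and cut off pieces of lengths $\eta a\xi_i$ and $\eta a\zeta_i$ from its two ends. Here $\xi_i,\zeta_i$ are independent and uniform on $[0,1]$. Call the remaining arc $I_i$, and let $\nu$ be the law of the box $B$ with gaps $I_1,\dots,I_d$.

We call $B$ \emph{admissible} if $w-3\Delta\leq\sum_i|I_i|\leq w-\Delta$. The sum has mean $w-2\Delta$ and variance $O(1/d)$, so the admissible boxes have $\nu$-measure at least $1/2$. They satisfy $\eps\leq\lambda_d(B)\leq\eps e^{3\Delta}$. For $G\subseteq\{1,\dots,d\}$ write
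\[
 \alpha=|G|/d,\qquad\beta=1-\alpha,\qquad\tau=\min\{\alpha,\beta\}+d^{-\gamma}.
\]
Every $|I_i|$ lies between $(1-\eta)a$ and $(1+\eta)a$. Applying this to the smaller of $G$ and its complement, we get for admissible $B$
\begin{equation}\label{eq:sums}
 \sum_{i\in G}|I_i|=\alpha w+O(\eta\tau),\qquad\sum_{i\notin G}|I_i|=\beta w+O(\eta\tau).
\end{equation}

\emph{Step 2: good boxes.} Fix an admissible $B$. Let $M_G$ be the number of points $X_j$ whose $i$th coordinate lies outside $I_i$ for all $i\in G$. Given that $B$ is empty, $M_G$ is binomial with parameters $n$ and
\[
 \pi_G=\frac{\prod_{i\in G}(1-|I_i|)-\lambda_d(B)}{1-\lambda_d(B)}=\pi(\alpha)+O(\eta\tau),\qquad\pi(\alpha):=\frac{\eps^\alpha-\eps}{1-\eps}.
\]
Its variance is $O(n\tau)$, because $\pi$ is Lipschitz with $\pi(0)=1$ and $\pi(1)=0$. We call $B$ \emph{good} if it is admissible, empty, and $M_G\geq n(\pi_G-\eta\tau)$ for all $G$.

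By Bernstein's inequality, a given $G$ violates this condition with conditional probability at most $\exp(-c\eta^2\tau d\log d)$. The number of sets of the same size as $G$ is at most $\exp(\tau d(1+\gamma\log d))$. Hence, if $\gamma$ is small compared with $\eta^2$, an empty admissible box is good with probability at least $1/2$. The $\nu$-measure $Z$ of the set of good boxes therefore satisfies
\begin{equation}\label{eq:first}
 \E Z\geq\tfrac14(1-\eps e^{3\Delta})^n\geq e^{-H-R}.
\end{equation}

\emph{Step 3: pairs of boxes.} For admissible $B,B'$ let
\[
 q=q(B,B')=\Prob(B\text{ good and }B'\text{ empty}\mid B\text{ empty}).
\]
We will show that, for every admissible $B$,
\begin{equation}\label{eq:goal}
 \int_{\{B'\text{ admissible}\}}q\;{\rm d}\nu(B')\leq2e^{R-H}.
\end{equation}
Then $\E Z^2\leq2e^{R-2H}$. With \eqref{eq:first} this gives $\Prob(Z>0)\geq\frac12e^{-3R}$, and the lemma follows.

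From now on $G$ is the set of coordinates in which $B$ and $B'$ use the same cell. Condition on which coordinates of which points fall into the gaps of $B$. This information decides whether $B$ is good, and the coordinates remain independent and uniform on the gap or on the side, respectively. A point counted by $M_G$ can have its $i$th coordinate in $I_i$ only for $i\notin G$, and then this coordinate is not in $I_i'$. Such a point thus lies in $B'$ with probability at least
\[
 y:=\prod_{i=1}^d\Big(1-\frac{|I_i'\setminus I_i|}{1-|I_i|}\Big).
\]
So $B'$ is empty with conditional probability at most $(1-y)^{M_G}$. For $i\in G$ we have $|I_i'\setminus I_i|\leq2\eta a$. By \eqref{eq:sums}, for good $B$,
\begin{equation}\label{eq:yM}
 \log\frac1y=\beta w+O\big(\eta(\alpha+d^{-\gamma})\big),\qquad M_G\geq n\big(\pi(\alpha)-C\eta\tau\big).
\end{equation}

\emph{Step 4: pairs with $\beta<\beta_0$.} Here $1-y\leq C\beta_0$. Since $\pi(\alpha)\geq\eps w\beta$, we also have $M_G\geq n(c\beta-d^{-\gamma})$ for small $\eta$. As $n\geq cd\log d$, we can fix $\beta_0$ so small that
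\begin{equation}\label{eq:q1}
 q\leq(C\beta_0)^{n(c\beta-d^{-\gamma})}\leq e^Rd^{-4(d-|G|)}.
\end{equation}
A second estimate is $q\leq\exp(-n\lambda_d(B'\setminus B))$. We have
\[
 \lambda_d(B'\setminus B)\geq\eps\Big(1-\exp\Big(-\sum_i|I_i\setminus I_i'|\Big)\Big)\geq c\sum_i|I_i\setminus I_i'|.
\]
Moreover, since both boxes are admissible,
\[
 2\sum_i|I_i\setminus I_i'|\geq\sum_i|I_i\triangle I_i'|-2\Delta\geq\eta a\sum_{i\in G}\big(|\xi_i-\xi_i'|+|\zeta_i-\zeta_i'|\big)-2\Delta.
\]
With $na\geq c\log d$ this yields
\begin{equation}\label{eq:q2}
 q\leq e^R\prod_{i\in G}d^{-c\eta(|\xi_i-\xi_i'|+|\zeta_i-\zeta_i'|)}.
\end{equation}
The geometric mean of the bounds \eqref{eq:q1} and \eqref{eq:q2} factorizes over the coordinates. Integrating it, we see that these pairs contribute at most
\[
 e^R\Big(\frac1{d^2}+\frac{C}{Q\,\eta^2\log^2d}\Big)^d\leq e^R\Big(\frac{C}{\eta^2d\log^2d}\Big)^d
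\]
to \eqref{eq:goal}. For $C_2\geq\log(C/\eta^2)$ this is at most $e^{R-H}$.

\emph{Step 5: pairs with $\beta\geq\beta_0$.} Put $u=\eps^\beta$. If $\eta$ is small compared with $\beta_0$, then $1-y$ and $1-u$ are both at least $c\beta_0$, and \eqref{eq:yM} gives
\[
 -\log q\geq n\,\pi(\alpha)\varphi(u)-C\eta\beta_0^{-1}(\alpha+d^{-\gamma})n.
\]
The function $f(x)=\varphi(x)/x=\sum_{k\geq0}x^k/(k+1)$ has derivative at least $1/2$ on $(0,1)$. We also have $u-\eps\geq\eps w\alpha$ and, by concavity in $\beta$, $1-u\geq\beta(1-\eps)$. Therefore
\[
 \pi(\alpha)\varphi(u)=\frac{1-u}{1-\eps}\,\eps f(u)\geq\beta\varphi(\eps)+\tfrac12\eps^2w\,\alpha\beta.
\]
If $\eta$ is small compared with $\beta_0^2$, we conclude that
\[
 e^Hq\leq\exp\big(\alpha H-c\beta_0\alpha n+R/2\big)\leq e^{R/2}d^{(1-\sigma)|G|},
\]
where $\sigma\in(0,1)$ depends only on $\kappa$ and $\beta_0$. Under $\nu$ the size of $G$ is binomial with parameters $d$ and $1/Q$. The mean of $d^{(1-\sigma)|G|}$ is thus at most $\exp(Cd^{1-\sigma})$, which is at most $e^{R/2}$ if $\gamma\leq\sigma$. So these pairs also contribute at most $e^{R-H}$, and \eqref{eq:goal} is proved.
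\end{proof}

\begin{remark}
Step 4 shows where the quantity $d\log^2d$ comes from. A gap can be placed in about $d$ cells. It holds about $\log d$ points, so each of its two endpoints has about $\log d$ distinguishable positions.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $w\geq\max\{w_0,\frac1{10}\log d\}$, apply Lemma~\ref{lem:small}(i). Otherwise $\Lambda\leq5h$ is bounded in terms of $d$. Enlarging $C$ then makes the assumption void for any given finite set of dimensions, so we may suppose that $d$ is large.

Put $r=\lfloor d/\log d\rfloor$ and $m=d-r$. Then $w\leq\log m$, and \eqref{eq:asym} gives $\Lambda(\eps,m)=\Lambda(\eps,d)+O(d)$. For $w\leq w_0$ this also equals $m\log(m\log^2m)+O(d)$. Hence, for large $C$, one of the two previous lemmas applies in dimension $m$.

If $w\geq w_0$, then Lemma~\ref{lem:small}(ii) provides the probability $e^{-K}$ with $K=d^{1/5}$, and $n\leq5h/\eps=O(d^{11/10}\log d)$. If $w<w_0$, then Lemma~\ref{lem:large} provides it with $K=d^{1-\gamma/2}$, and $n=O(d\log d)$. In both cases $r\geq\sqrt{2nK}$ for large $d$, and Lemma~\ref{lem:repair} yields $\Prob(D_n<\eps)\leq e^{-\sqrt d}$.
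\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
(a) Put $b=(d\log d+\log n)/n$ and $\kappa=1/2$. For the upper bound let $\eps=Ab$ with a large absolute constant $A$. We may assume $\eps\leq1/2$. Since $\eps\geq1/n$, we have $h\leq nb$, and \eqref{eq:union} gives $\Prob(D_n>\eps)\leq e^{-nb}\leq1/n$. Hence $\E D_n\leq(A+1)b$.

The first coordinates alone show $D_n\geq1/n$, which proves the lower bound when $nb$ is bounded. For large $nb$ let $\eps=\min\{1,b\}/20$. Then $h\geq nb-\log(nb)\geq nb/2$, and by \eqref{eq:basic}
\[
 n\varphi(\eps)\leq nb/10\leq h/2\leq\Lambda-Cd.
\]
Theorem~\ref{thm:main}(b) gives $\E D_n\geq3\eps/4$.

(b) The number $\eps_*=1-(d\log^2d)^{-d/n}$ stays in a compact subset of $(0,1)$ and satisfies $n\varphi(\eps_*)=d\log(d\log^2d)$. Since $\varphi'\geq1$, replacing $\eps_*$ by $\eps_*\pm Ad/n$ changes $n\varphi$ by at least $Ad$. For a large constant $A$, Theorem~\ref{thm:main} and \eqref{eq:asym} show that $|D_n-\eps_*|\leq Ad/n$ outside an event of probability at most $d^{-1/1000}=o(d/n)$.

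(c) For $n=d\log(d\log^2d)/\varphi(\eps)\pm Ad$, rounded to an integer, $\eps_*$ lies below or above $\eps$, respectively, by at least $c_\eps A/\log d$ once $d$ is large. For a large constant $A$ this exceeds the error in (b). It remains to note that $\E D_n$ is nonincreasing in $n$.
\end{proof}

We turn to the $\delta$-covers. The construction replaces the uniform grid of \cite[Lemma~2]{Ru} by a grid which gets coarser as the remaining volume decreases, an idea used for the cube in \cite{Gn}. The count is an analogue for volumes of the count of traces in \cite[Theorem~3.2]{GLM}.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\emph{Upper bound.} Let $B$ have gaps $A_1,\dots,A_d$ and put $V_0=1$. For $k=1,\dots,d$, split $\T$ into the half-open cells $[j/M_k,(j+1)/M_k)$, where
\[
 M_k=\max\{1,\lceil2dV_{k-1}/\delta\rceil\}\leq3d/\delta.
\]
Let $j_k$ be the number of cells which meet $A_k$, and let $A_k^+$ be their union. Let $A_k^-$ be the union of the cells contained in $A_k$, and put $V_k=V_{k-1}(1-j_k/M_k)$. The $j_k$ cells can be listed consecutively so that all but possibly the first and the last lie in $A_k$. Hence $A_k^\pm$ are arcs and $|A_k^+\setminus A_k^-|\leq2/M_k$.

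The boxes $L$ and $U$ with gaps $A_k^+$ and $A_k^-$, respectively, satisfy $L\subseteq B\subseteq U$. Exchanging their sides one at a time gives
\[
 \lambda_d(U\setminus L)\leq\sum_{k=1}^d\frac{2V_{k-1}}{M_k}\leq\delta.
\]
It remains to count the pairs $(L,U)$. If $M_k=1$, then $j_k\leq1$. Otherwise $M_k\leq4dV_{k-1}/\delta$, so $j_k\leq4d(V_{k-1}-V_k)/\delta$. Thus $\sum_kj_k\leq5d/\delta$, and at most $\binom{\lfloor5d/\delta\rfloor+d}{d}\leq(6e/\delta)^d$ sequences $(j_k)$ occur. Such a sequence determines all $M_k$ and leaves at most $4M_k$ possibilities for $(A_k^+,A_k^-)$. Hence
\[
 \mathcal{N}(\delta,d)\leq2(6e/\delta)^d(12d/\delta)^d\leq(400d/\delta^2)^d.
\]

\emph{Lower bound.} Consider the boxes whose gaps $A_i$ are open arcs with lengths in $[\frac1{4d},\frac1{2d}]$. They have volume at least $1/2$. Choose one at random, with all positions and lengths independent and uniform.

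Fix a member $L$ of a $\delta$-cover. Let $\mathcal{F}$ be the family of those boxes $B$ of this form for which $L\subseteq B$ and $\lambda_d(B\setminus L)\leq\delta$. Suppose $\mathcal{F}\neq\emptyset$, and let $E_i$ be the union of the $i$th gaps of its members. Then $L\subseteq\prod_i(\T\setminus E_i)$, so every $B\in\mathcal{F}$ satisfies
\[
 1-2\delta\leq\frac{\lambda_d(L)}{\lambda_d(B)}\leq\prod_{i=1}^d\frac{1-|E_i|}{1-|A_i|}\leq\exp\Big(-\sum_{i=1}^d|E_i\setminus A_i|\Big).
\]
As $\delta\leq1/4$, it follows that $E_i\neq\T$ and that every $B\in\mathcal{F}$ satisfies
\begin{equation}\label{eq:served}
 A_i\subseteq E_i\ \text{ for all }i,\qquad\sum_{i=1}^d|E_i\setminus A_i|\leq3\delta.
\end{equation}
The set $E_i$ consists of finitely many, say $k$, disjoint open arcs of length at least $1/(4d)$. A gap inside one of them is described by its distances $x,y$ from the two ends, and in these variables its law has density at most $4d$. With $t=d/\delta\geq4d$ we get
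\[
 \E\big[\mathbf{1}_{A_i\subseteq E_i}\,e^{-t|E_i\setminus A_i|}\big]
 \leq4d\,k\,e^{-(k-1)}\int_0^\infty\!\!\int_0^\infty e^{-t(x+y)}\,{\rm d}x\,{\rm d}y\leq\frac{4\delta^2}{d}.
\]
By independence and Markov's inequality, \eqref{eq:served} has probability at most $e^{3d}(4\delta^2/d)^d\leq(81\delta^2/d)^d$. Every box of our form belongs to the family $\mathcal{F}$ of some $L$, and the lower bound follows.
\end{proof}

\begin{remark}
The lower bound uses neither the outer sets nor the shape of $L$. It therefore holds for every family of measurable sets which approximates all periodic boxes from inside up to $\delta$. For $\Bper$ and $\delta\leq1/4$, the relaxation suggested in \cite[Remark~1]{Ru} thus saves at most a factor $e^{O(d)}$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $\eps_*$ be as in the proof of Corollary~\ref{cor:exp} and write $\delta=x/\log d$. By Theorem~\ref{thm:cover},
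\[
 \frac{\log\mathcal{N}(\delta,d)}{n}=\varphi(\eps_*)-\frac{2d}{n}\log x+O(d/n).
\]
The function $t\mapsto1-e^{-t}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence $\delta+1-\mathcal{N}(\delta,d)^{-1/n}$ equals $\eps_*+O(d/n)$ for $x=1$, and for every $x$ it is at least
\[
 \eps_*+\frac{x}{\log d}-\frac{2d}{n}\max\{0,\log x\}-O(d/n)\geq\eps_*-O(d/n).
\]
Corollary~\ref{cor:exp}(b) completes the proof.
\end{proof}

\section{Conclusion}

For independent uniform points on the torus and volumes bounded away from one, a union bound over a suitable family of boxes locates the threshold for empty boxes up to $O(d/\eps)$ points. For volumes of constant order, a smallest $\delta$-cover is such a family. Apart from this error, better upper bounds on the minimal dispersion must therefore come from other point sets, such as the partly deterministic ones of \cite{AL}. Our lower bounds concern random points only and say nothing about the minimal dispersion. We leave open the coefficient of the linear term in Theorem~\ref{thm:main}, and the threshold when $\eps$ tends to one with the dimension.

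\end{document}
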